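# Approximability of the pooling problem with a fixed number of specifications

Claude

*Autonomous unpublished manuscript*

**Abstract** The best known polynomial-time guarantee for the pooling problem is a factor $n$, the number of outputs. This is essentially optimal when the number of specifications is unbounded. We show that on standard networks (no arcs between pools) with any fixed number $\kappa$ of specifications, it can be improved by a polynomial factor while meeting every constraint exactly. The ratio is $O(n^{1-1/((\kappa+1)(\kappa+2))})$ for arbitrary capacities, and $O(n^{1-1/(\kappa+2)})$ when arcs from pools to outputs are limited only by the capacities of their end nodes. For the second class and $\kappa\ge 10$, the randomized exponential time hypothesis rules out the ratio $O(n^{1-10/\kappa})$. Under this hypothesis the optimal exponent for that class is therefore $1-\Theta(1/\kappa)$. If arcs between pools are allowed, the ratio $n^{1-\varepsilon}$ is NP-hard already for one specification.

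**Keywords** Pooling problem · Approximation algorithm · Discretization · Colorful Carathéodory theorem · Inapproximability

## 1 Introduction

In the pooling problem (Haverly, 1978), raw materials travel from inputs through mixing tanks, called pools, to outputs. Each output accepts only mixtures whose specifications, such as sulphur content or density, lie in given ranges. Everything that leaves a pool has the same composition, and this makes the problem nonconvex. An instance is *standard* if no arc joins two pools and *generalized* otherwise.

Gupte et al. (2017) study two ways of attacking the problem: polyhedral relaxations, which give bounds, and discretizations, which give feasible flows. The comparison of their discretizations is empirical. This raises the question of how good a polynomial-time combination of the two tools can be in the worst case.

The closest earlier result is due to Dey and Gupte (2015). For standard instances with $n$ outputs they give an $n$-approximation algorithm, and they show that piecewise linear McCormick relaxations have worst-case gap $n$. They also rule out the ratio $n^{1-\varepsilon}$ unless NP has randomized polynomial-time algorithms. Their hard instances, like those of Alfaki and Haugland (2013), have a number of specifications that grows with $n$. In applications, however, the list of specifications is set by the product and does not grow with the network.

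With a fixed number of specifications the problem is still strongly NP-hard (Haugland, 2016). The known polynomial cases need further restrictions, such as a single pool (Alfaki and Haugland, 2013; Boland et al., 2017). To our knowledge, no ratio of smaller order than $n$ has been published for this regime; see Letsios et al. (2020) for a survey.

We prove four results. In each, the number $\kappa$ of specifications is fixed, the objective is profit, and flows have no positive lower bounds.

1. Every standard instance can be approximated within $O(n^{1-1/((\kappa+1)(\kappa+2))})$ in deterministic polynomial time (Theorem 4.1).
2. Call an instance *node-capacitated* if each arc from a pool to an output has capacity at least the smaller capacity of its two ends. Gupte et al. (2017) describe arc capacities induced by node capacities as the typical case. For standard instances of this kind the ratio improves to $O(n^{1-1/(\kappa+2)})$ (Theorem 4.2).
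3. For $\kappa\ge10$, the ratio $O(n^{1-10/\kappa})$ is impossible on the same class under the randomized exponential time hypothesis (Theorem 5.1).
4. For generalized instances, the ratio $n^{1-\varepsilon}$ is NP-hard even when $\kappa=1$ (Proposition 5.1).

The algorithms return exactly feasible flows whose entries are algebraic numbers of bounded degree. The exponents of their running times grow with $\kappa$, and we make no claim about practical speed.

The main idea is that an output can be served by taking one ingredient from each of $\kappa+1$ unrelated feasible blends. Hence a fractional solution can be rounded by choosing the contents of the pools independently, unless outputs depend heavily on particular pools. Linear programming duality identifies those pools. We then select a group of outputs in which only a constant number of these pools are shared, and treat the shared ones exactly.

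The model and the recombination of blends are in §2. In §3 we discretize the contents of the pools. The relaxations and their rounding are in §4, and the hardness results are in §5.

**Notation** We write $r=\kappa+1$, with $\kappa\ge1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\kappa$. For a nonnegative vector $f$, $|f|$ is the sum of its entries. Logarithms have base 2.

## 2 Problem Formulations

### 2.1 Concentration model

We use the model of Gupte et al. (2017). The network is an acyclic digraph $(N,A)$ with $N=I\cup L\cup J$, the sets of inputs, pools and outputs, and $n=|J|$. Arcs have costs $c_{ij}$ of either sign. The elements of $N\cup A$ are called *resources*, and each resource $e$ has a capacity $u_e$. All data are rational.

A flow $y\ge0$ is conserved at the pools and sends at most $u_e$ through each resource $e$. Input $i$ has the concentration vector $p_i=\lambda_i\in\mathbf R^\kappa$. At a pool or output $v$ with positive inflow, the concentration vector is defined by
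$$p_v\sum_{(i,v)\in A}y_{iv}=\sum_{(i,v)\in A}p_i\,y_{iv}.$$
The flow is *feasible* if $\mu_j^{\min}\le p_j\le\mu_j^{\max}$ at every output $j$ with positive inflow. Its profit is $-c^\top y$, and $\mathrm{OPT}\ge0$ is the largest profit of a feasible flow.

Until §5.2 all instances are standard. We subdivide each arc from an input to an output by a new pool, giving the pool and both new arcs the capacity of the old arc. This keeps a node-capacitated instance node-capacitated. We delete resources of capacity zero and let $u_{\min}$ be the smallest remaining capacity. The set of inputs adjacent to pool $l$ is $I_l$.

### 2.2 Streams and blends

Put $a_{il}=(\lambda_i,c_{il})\in\mathbf R^r$. A *stream* from pool $l$ to an adjacent output $j$ is a nonzero vector $f\in\mathbf R_+^{I_l}$. It sends $f_i$ units along the path $i\to l\to j$. Its volume is $|f|$, its *state* is $\sum_i f_ia_{il}/|f|$, and its profit is $-\sum_if_i(c_{il}+c_{lj})$. Its *load* $g_e(f)$ is the amount it sends through resource $e$, and it *touches* $e$ if this load is positive.

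A *blend* for $j$ is a finite family of streams into $j$ whose mixture meets the specifications of $j$.

**Observation 2.1** *Suppose a family of blends respects the capacities, and the streams through each pool either all have the same state or all end at the same output. Then the family adds up to a feasible flow with the same profit.*

In both cases, mixing in the pool does not change what any output receives. Conversely, a feasible flow is such a family: on each used arc $(l,j)$ take the stream of volume $y_{lj}$ proportional to the inflow vector of $l$.

Let $V$ be the largest profit of a single blend that respects the capacities. It is found by $n$ linear programs and is attained by a feasible flow. This gives the factor $n$ of Dey and Gupte (2015).

**Observation 2.2** *A family of blends that respects the capacities earns at most $V$ at each output. In particular $V\le\mathrm{OPT}\le nV$.*

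From now on we assume $V>0$.

**Observation 2.3** *Fix finitely many streams into $j$. The nonnegative multipliers that turn them into a blend form a pointed polyhedral cone, and each extreme ray has at most $r$ nonzero entries.*

*Proof* The cone is defined by nonnegativity and $2\kappa$ homogeneous specification inequalities. If both inequalities of one specification are tight at a nonzero point, its two bounds are equal. So the tight specification inequalities have rank at most $\kappa$. An extreme ray with $k$ nonzero entries needs rank $k-1$ on those entries. □

The same holds if several streams are bundled and given one common multiplier.

We use the following form of the colorful Carathéodory theorem (Bárány, 1982). If a point lies in the convex hull of each of $P_1,\dots,P_r\subset\mathbf R^r$, and $v_0\in\mathbf R^r$ is arbitrary, then the point lies in $\operatorname{conv}\{v_0,v_1,\dots,v_r\}$ for some $v_s\in P_s$.

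**Proposition 2.1** *Let $\pi_1,\dots,\pi_r$ be blends for $j$, each with profit $1$ and at most $r$ streams. There are streams $f_s\in\pi_s$ and numbers $\theta_s\in[0,r]$ such that $\theta_1f_1,\dots,\theta_rf_r$ form a blend for $j$ with profit $1$.*

*Proof* Let $p^s$ be the concentration vector of $\pi_s$. To a stream $f\in\pi_s$ with concentration vector $p(f)$, assign
$$v(f)=\big(|f|\,(p(f)-p^s),\ \text{profit of }f\big)\in\mathbf R^r .$$
These vectors sum to $(\mathbf 0,1)$. If $\pi_s$ has $k_s$ streams, then $(\mathbf 0,1)$ lies in the convex hull of $P_s=\{k_sv(f):f\in\pi_s\}$.

Bárány's theorem with $v_0=\mathbf 0$ gives $(\mathbf 0,1)=\sum_s\theta_sv(f_s)$ with $0\le\theta_s\le r$. The new mixture has profit $1$, and $\sum_s\theta_s|f_s|\,p(f_s)=\sum_s\theta_s|f_s|\,p^s$. Its concentration vector is thus a convex combination of the $p^s$, and meets the specifications. □

## 3 Discretizations

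### 3.1 Candidate states

We first construct polynomially many states such that the contents of a pool can always be replaced by a few streams with these states, at a small cost in capacity.

Fix a pool $l$. Put $d=r+1$, $b_i=(1,a_{il})\in\mathbf R^d$, $b(f)=\sum_if_ib_i$ and $\eta=u_{\min}/(2|L|)$. Let $\Gamma$ consist of the numbers
$$\eta\big((1+\tfrac1{2d})^k-1\big),\qquad k=0,1,2,\dots,$$
up to the first one exceeding $u_l+\eta|I|$. The *candidate states* of $l$ are the states of the nonzero vectors in $\Gamma^{I_l}$ with at most $d$ nonzero entries. Their number and encoding lengths are polynomial.

**Proposition 3.1** *Let $f\in\mathbf R_+^{I_l}$ with $|f|\le u_l$. Then $b(f)$ is a convex combination of at most $r+2$ vectors $b(f')$, where each $f'$ is zero or has a candidate state, and $0\le f'_i\le2(f_i+\eta)$ for all $i$.*

*Proof* By Carathéodory's theorem we may ignore the number of vectors. The vector $f$ is a convex combination of those obtained by rounding each entry in $(0,\eta)$ to $0$ or $\eta$. It therefore suffices to treat $f\ne0$ with all positive entries at least $\eta$ and $|f|\le u_l+\eta|I|$, and to obtain $0\le f'\le2f$. Below, $i$ ranges over the support of $f$.

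The set $\{b(\xi):-f\le\xi\le f\}$ is the unit ball of a norm on the span of the $b_i$, and $\|b_i\|\le1/\eta$. By Auerbach's lemma, this space has a basis of unit vectors whose coordinate functionals $\varphi_k$ have dual norm one. That means $\sum_if_i|\varphi_k(b_i)|=1$, so
$$\sum_if_i\|b_i\|\le\sum_k\sum_if_i|\varphi_k(b_i)|\le d .$$
Let $g$ be a basic optimal solution of $\min\{\sum_ig_i\|b_i\|:b(g)=b(f),\ g\ge0\}$. It has at most $d$ nonzero entries, objective value at most $d$, and $|g|=|f|$.

The vector $g$ is a convex combination of the vectors $g'$ obtained by rounding each nonzero entry to one of its neighbors in $\Gamma$. Each entry moves by at most $(g_i+\eta)/(2d)$, so
$$\|b(g')-b(f)\|\le\frac{d+d}{2d}=1.$$
Hence $b(g')=b(f')$ for some $0\le f'\le2f$. This $f'$ is zero or has the same state as $g'$. □

### 3.2 Core pools and patterns

A *core* is a set $C$ of at most $r$ pools. These pools are given arbitrary real states $\sigma=(\sigma_l)_{l\in C}$.

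Each pool has a finite set of *tags*, which describe how it may be operated.

- A pool $l\in C$ has the single tag $(l,\sigma_l)$.
- A pool $l\notin C$ has a *candidate tag* $(l,m)$ for each candidate state $m$, and an *exclusive tag* $(l,j)$ for each adjacent output $j$.

A stream through $l$ may carry the tag $(l,m)$ if it has state $m$ or ends at output $m$. The condition on pools in Observation 2.1 holds whenever each pool is used with only one tag.

A tagged stream is *elementary* in two cases: its tag is exclusive and it uses one input, or its tag names a state and the points $a_{il}$ on its support are affinely independent. Every tagged stream is a sum of elementary streams with the same tag and output. For a state $m$, this follows by writing $f/|f|$ as a convex combination of vertices of $\{q\ge0:|q|=1,\ \sum_iq_ia_{il}=m\}$.

An elementary stream is determined up to scale by its output, tag and support. It uses at most $r+1$ inputs, so $r$ elementary streams touch at most $\omega=r(2r+5)$ resources.

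A *shape* consists of an output $j$, the tags and supports of $k\le r$ elementary streams into $j$, and $k-1$ specification inequalities of $j$. Core tags are identified by their pools, so the set of shapes does not depend on $\sigma$. It has polynomial size. A shape is *valid at $\sigma$* if

- the elementary streams exist;
- exactly one real vector of volumes makes the chosen inequalities tight and the profit equal to $1$;
- this vector is positive and gives a blend.

That blend is called a *pattern*.

Let $Z_0=c_0V/n$, where $c_0>0$ is a small constant depending on $\kappa$. All profits that we later need to exceed $Z_0$ are $\Omega(V/n)$ with constants independent of $c_0$, so such a choice is possible. Let $B$ be the least positive integer with
$$2^{-B}rnV\le u_{\min},\qquad 2^{-B}\sum_eu_e\le Z_0/2. \tag{1}$$
Discard the patterns in which some stream has a load above $2^B$. In the other patterns, round each positive load $g_e(f)$ up to the next number $\hat g_e(f)$ in $\{2^{-B},2^{-B+1},\dots,2^B\}$. Zero loads remain zero. The *table* of $\sigma$ is the list of remaining valid shapes with their rounded loads. We write $\Pi_j$ for its patterns for output $j$.

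**Proposition 3.2** *For each core, one can compute in polynomial time a set of points $\sigma$ that realizes every possible table. Each point has coordinates in a real number field of degree $O(1)$.*

*Proof* The table is determined by polynomially many statements of the forms "this shape is valid" and "this shape is valid and this load is at most $2^k$". Each is a first-order formula in the at most $r^2$ coordinates of $\sigma$, with $O(1)$ variables and $O(1)$ polynomials of degree $O(1)$.

We use two facts about a fixed number of variables and fixed degree (Basu et al., 2006, chaps. 13 and 14). Quantifiers can be eliminated in polynomial time. One can also compute in polynomial time an algebraic point of bounded degree in every realizable sign condition of a given family of polynomials. Apply the first fact to each statement and the second to all resulting polynomials. □

For nonnegative weights $x_\pi$ on the patterns of a table, define
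$$w_j(x)=\sum_{\pi\in\Pi_j}x_\pi,\qquad G_e(x)=\sum_\pi x_\pi\sum_{f\in\pi}\hat g_e(f).$$
Thus $w_j(x)$ is the profit at $j$, and $G_e(x)$ bounds the load on $e$. For a tag $t$, let $G_e(x;t)$ be the part of $G_e(x)$ due to streams with tag $t$. Let $w_j(x;t)$ and $w_j(x;l)$ be the parts of $w_j(x)$ due to patterns that use tag $t$ and pool $l$, respectively. All these linear forms are rational and depend only on the table.

**Proposition 3.3** *Suppose a family of blends of tagged streams respects the capacities and has profit $Z\ge Z_0$. Then there is $x\ge0$ on the table of $\sigma$ with*
$$\sum_jw_j(x)\ge Z/6,\qquad w_j(x)\le V\ \ \forall j,\qquad G_e(x)\le u_e\ \ \forall e.$$
*Moreover, at each output $x$ uses only tags that the family uses there.*

*Proof* Split the streams into elementary ones. At each output, decompose the mixture into extreme rays by Observation 2.3, and drop the rays of nonpositive profit. Each remaining ray is a multiple of a pattern. This gives weights of total at least $Z$ that respect the capacities, and by Observation 2.2 the weight at each output is at most $V$.

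The patterns with a load above $2^B$ on $e$ have total weight at most $2^{-B}u_e$. By (1), removing all such patterns loses at most $Z/2$. Since $\hat g_e\le2g_e+2^{-B}$, the remaining weights satisfy $G_e\le2u_e+2^{-B}rnV\le3u_e$. Divide them by $3$. □

## 4 Polyhedral relaxations

### 4.1 Rounding

Fix a core and one of the points $\sigma$ from Proposition 3.2. Introduce a variable $\zeta_t\ge0$ for each tag, to be read as the probability that its pool is operated with that tag. Given rational numbers $V_j>0$, consider the constraints
$$\sum_{t\text{ tag of }l}\zeta_t\le1\quad\forall l, \tag{2a}$$
$$G_e(x)\le u_e,\qquad w_j(x)\le V_j\quad\forall e,j, \tag{2b}$$
$$G_e(x;t)\le u_e\zeta_t,\qquad w_j(x;t)\le V_j\zeta_t\quad\forall e,j,t, \tag{2c}$$
and, for a pair $(j,l)$, the inequality
$$w_j(x;l)\le r^{-3}w_j(x). \tag{3}$$

All random choices below need only $k$-wise independence for a fixed $k$. A sample space of polynomial size with prescribed rational marginals can then be built in polynomial time (Koller and Megiddo, 1994). One adds the variables one at a time, each time passing to a basic solution of the equations that fix the $k$-wise marginals. Trying all sample points makes the algorithms deterministic.

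**Proposition 4.1** *Let $(x,\zeta)$ be a rational nonnegative solution of (2). Suppose that for every pair $(j,l)$, either (3) holds or the patterns for $j$ with positive weight use at most one tag of $l$. Then one can compute in polynomial time a feasible flow with profit*
$$\Omega\Big(\sum_j w_j(x)^r\big/V_j^{\,r-1}\Big).$$

The resampling step in the proof follows the point selection argument of Bárány (1982). The last step is the alteration method for sparse packing problems (cf. Bansal et al., 2012).

*Proof* Write $w_j=w_j(x)$ and $\rho_j=w_j/V_j\le1$, and ignore outputs with $w_j=0$.

*Resampling.* Give each tuple $\tau=(\pi_1,\dots,\pi_r)$ of patterns for $j$ with positive weights the probability $\nu(\tau)=\prod_s(x_{\pi_s}/w_j)$. Call $\tau$ *consistent* if no two of its entries use the same pool with different tags. A pattern uses at most $r$ pools. By the hypothesis, the inconsistent tuples have probability at most $\binom r2\cdot r\cdot r^{-3}\le1/2$.

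For a consistent $\tau$, Proposition 2.1 gives streams $f^\tau_s\in\pi_s$ and a blend $b_\tau$ of profit $1$. They can be found by solving $O(1)$ linear systems of size $O(1)$. Let $M_\tau$ be the set of tags of these $r$ streams. It contains at most one tag of each pool, and $\zeta_t>0$ for $t\in M_\tau$ by (2c).

*Choosing tags.* Let each pool draw its tag $t$ with probability $\zeta_t$, and no tag with the remaining probability. The draws are $2r$-wise independent. A consistent tuple $\tau$ *survives* if all tags in $M_\tau$ are drawn. For a tuple of output $j$, put
$$X_\tau=\frac{\rho_j^{\,r-1}w_j\,\nu(\tau)}{\prod_{t\in M_\tau}\zeta_t}$$
if it survives, and $X_\tau=0$ otherwise. Then
$$\mathbf E\sum_\tau X_\tau\ge\tfrac12\sum_j\rho_j^{\,r-1}w_j. \tag{4}$$
The blends $X_\tau b_\tau$ use each pool with at most one tag. Their total load on $e$ is at most $Y_e=r\sum_\tau X_\tau\sum_s\hat g_e(f_s^\tau)$.

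*Bounding the loads.* Condition on the survival of a tuple $\tau_0$. For a stream $f$ with tag $t$, set $\psi(f)=1/\zeta_t$ if $t\in M_{\tau_0}$, and $\psi(f)=1$ otherwise. A tuple $\tau$ now survives with probability at most $\prod_{t\in M_\tau\setminus M_{\tau_0}}\zeta_t$. Since $\psi\ge1$,
$$\mathbf E[X_\tau\mid\tau_0]\le\rho_j^{\,r-1}w_j\,\nu(\tau)\prod_s\psi(f_s^\tau).$$
In the resulting bound on $Y_e$, replace the factor $\hat g_e(f_s^\tau)\psi(f_s^\tau)$ by its sum over all streams of $\pi_s$. Replace each other factor $\psi$ by its maximum over the corresponding pattern. The sum over $\tau$ then factorizes:
$$\mathbf E[Y_e\mid\tau_0]\le r^2\sum_j\Big(\sum_{\pi\in\Pi_j}x_\pi\sum_{f\in\pi}\hat g_e(f)\psi(f)\Big)\Big(\rho_j\sum_{\pi\in\Pi_j}\frac{x_\pi}{w_j}\max_{f\in\pi}\psi(f)\Big)^{r-1}.$$
By (2c), the second bracket is at most
$$\rho_j+\sum_{t\in M_{\tau_0}}\frac{w_j(x;t)}{V_j\zeta_t}\le r+1 .$$
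The first brackets sum over $j$ to at most $G_e(x)+\sum_{t\in M_{\tau_0}}G_e(x;t)/\zeta_t\le(r+1)u_e$. Hence $\mathbf E[Y_e\mid\tau_0]\le Du_e$, where $D=r^2(r+1)^r$.

*Alteration.* Delete every blend that touches a resource with $Y_e>2\omega Du_e$, and divide the others by $2\omega D$. The result respects the capacities, so it is a feasible flow by Observation 2.1. By Markov's inequality, a tuple is deleted with probability at most $1/2$ given that it survives. With (4), the expected profit is at least $(8\omega D)^{-1}\sum_j\rho_j^{\,r-1}w_j$. □

### 4.2 Arbitrary capacities

Let $h=\lceil n^{1/(r+1)}\rceil$. A *subproblem of depth $i\le r$* consists of a nonempty set $S\subseteq J$, a core $C$, and sets of pools $T_j$ for $j\in S$, such that
$$C\subseteq T_j,\qquad |T_j|=i,\qquad |S|\le h^{r+1-|C|}.$$
The set $T_j$ records pools on which output $j$ is guessed to depend. The subproblem is *balanced* if every pool outside $C$ lies in fewer than $h^{r-|C|}$ of the sets $T_j$.

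**Observation 4.1** *A subproblem can be partitioned in polynomial time into balanced subproblems $(S',C')$ with the same sets $T_j$ and with $C'\supseteq C$. For any nonnegative weights on $S$, some part carries at least the fraction $2^{-r}h^{|C|-|C'|}$ of the total weight.*

*Proof* While some $l\notin C$ lies in $h^{r-|C|}$ of the remaining sets, remove exactly that many such outputs and treat them recursively with core $C\cup\{l\}$. At most $h$ groups are removed, and the remainder is balanced. Either the remainder has half the weight, or some group has a fraction $1/(2h)$ of it. Nothing is removed once $|C|=r$, so the claim follows by induction. □

Take a balanced subproblem and a point $\sigma$ for its core. For $j\in S$, allow only the patterns that use exclusive tags on $T_j\setminus C$ and candidate tags outside $T_j$. Let $\mathscr R$ be the polytope in the weights of these patterns and the variables $\zeta_t$ of the *candidate tags only*, defined by (2) with $V_j=V$. So (2a) and (2c) ignore exclusive tags and core tags. Define
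$$W=\max\Big\{\sum_{j\in S}w_j(x):(x,\zeta)\in\mathscr R,\ \text{(3) holds for all }j\in S,\ l\notin T_j\Big\}. \tag{5}$$

**Proposition 4.2** *One can compute in polynomial time a feasible flow with profit*
$$\Omega\Big(\frac{W^r}{h^{r-|C|}\,(|S|V)^{r-1}}\Big).$$

*Proof* Let $(x,\zeta)$ be optimal in (5). By balance, $S$ can be colored greedily with $rh^{r-|C|}$ colors so that the sets $T_j\setminus C$ are disjoint within each color class.

Restrict $x$ to one class, and halve $x$ and $\zeta$. Put $\zeta_t=1$ for the core tags. Put $\zeta_{(l,j)}=1/2$ for $j$ in the class and $l\in T_j\setminus C$, and give the other exclusive tags the value $0$. Now all of (2) holds. Output $j$ uses at most one tag of each pool in $T_j$, and (3) holds for the other pools. So Proposition 4.1 applies.

By convexity, $\sum_{j\in S}w_j(x)^r\ge W^r/|S|^{r-1}$ for the original $x$. The best class gives the stated profit. □

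The dual of (5) yields short lists of pools that every flow much better than $W$ has to use.

**Proposition 4.3** *One can compute in polynomial time sets $\Lambda_j\subseteq L\setminus T_j$ with $|\Lambda_j|<r^4$, for $j\in S$, with the following property. Suppose a feasible flow of profit $Z\ge3Z_0$ serves only outputs in $S$, uses no arc $(l,j)$ with $l\in\Lambda_j$, and has core states with the same table as $\sigma$. Then $W\ge Z/(18(r+2))$.*

*Proof* Let $\beta_{jl}\ge0$ be optimal dual multipliers of the inequalities (3) in (5). Then
$$\sum_jw_j(x)+\sum_{j,l}\beta_{jl}\big(r^{-3}w_j(x)-w_j(x;l)\big)\le W\qquad\forall(x,\zeta)\in\mathscr R. \tag{6}$$
Put $\beta_j=\sum_l\beta_{jl}$ and $\Lambda_j=\{l:\beta_{jl}>r^{-4}\beta_j\}$. Suppose that for every $j$, the patterns of $x$ for $j$ avoid $\Lambda_j$. A pattern uses at most $r$ pools, so $\sum_l\beta_{jl}w_j(x;l)\le r^{-3}\beta_jw_j(x)$. Then (6) gives $\sum_jw_j(x)\le W$. It remains to construct such a point of $\mathscr R$ from the given flow.

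Give the streams through $C$ their core tags. Give the stream on $(l,j)$ its exclusive tag if $l\in T_j\setminus C$. The untagged streams through a pool $l$ are proportional, so they have the form $\alpha_jf$ with $\sum_j\alpha_j=1$. Write $b(f)=\sum_s\theta_sb(f^s)$ as in Proposition 3.1. Replace $\alpha_jf$ by the nonzero streams $\alpha_j\theta_sf^s$, with their candidate tags.

This preserves the volume, concentrations and profit delivered along each arc $(l,j)$. Loads change only on inputs and their outgoing arcs, where they become at most $2u_e+2\eta|L|\le3u_e$. Divide all streams by $3$ and apply Proposition 3.3, obtaining weights of total at least $Z/18$.

Each pool uses at most $r+2$ candidate tags. Give these tags $\zeta_t=1/(r+2)$, and divide the weights by $r+2$. The resulting point lies in $\mathscr R$ and avoids the lists. □

**Theorem 4.1** *For every fixed $\kappa$, there is a deterministic polynomial-time algorithm for the standard pooling problem with $\kappa$ specifications whose approximation ratio is $O\big(n^{1-1/((\kappa+1)(\kappa+2))}\big)$.*

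*Proof* Start from the balanced subproblem $S=J$, $C=T_j=\emptyset$. Process each balanced subproblem as follows, for every point $\sigma$ given by Proposition 3.2.

1. Solve (5) and compute the flow of Proposition 4.2.
2. Compute the lists $\Lambda_j$. If the depth is less than $r$, then for each $k=1,\dots,r^4$ form a new subproblem: keep the outputs with $|\Lambda_j|\ge k$, and add the $k$th element of $\Lambda_j$ to $T_j$. Partition it by Observation 4.1 and process the parts.

Return the best flow found, or the flow of profit $V$ if that is better. The recursion has depth $r$ and polynomial branching, so it takes polynomial time.

For the analysis, decompose an optimal flow by Observation 2.3 into blends of at most $r$ streams, and keep those of positive profit. Call them *reference blends*. Their total profit is at least OPT, and any subfamily is a feasible flow. The *weight* of a subproblem is the total profit of the reference blends that serve some $j\in S$ and use every pool of $T_j$. A balanced subproblem of depth $i$ is *good* if its weight is at least
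$$(2^{r+1}r^4)^{-i}\,\mathrm{OPT}/h^{|C|}.$$
This quantity is $\Omega(V/n)$, and the initial subproblem is good.

Take a good subproblem of maximum depth among those processed. Consider the point $\sigma$ whose table is that of the core states in the optimal flow.

Suppose that at least half of the weight comes from blends that use a pool in the list of their output. Such a blend uses more than $|T_j|$ pools, so the depth is less than $r$. Some $k$ in step 2 retains a fraction $1/(2r^4)$ of the weight. Observation 4.1 then gives a good subproblem of larger depth, a contradiction.

So at least half of the weight avoids the lists, and Proposition 4.3 gives $W=\Omega(\mathrm{OPT}/h^{|C|})$. Insert this and $|S|\le h^{r+1-|C|}$ into Proposition 4.2. The dependence on $|C|$ cancels, and the returned profit ALG satisfies
$$\mathrm{ALG}=\Omega\Big(\frac{\mathrm{OPT}^r}{V^{r-1}h^{r^2+r-1}}\Big).$$
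Since $\mathrm{ALG}\ge V$, it follows that $\mathrm{ALG}^r=\Omega(\mathrm{OPT}^r/h^{r^2+r-1})$. The ratio is therefore $O(h^{r+1-1/r})=O(n^{1-1/(r(r+1))})$. □

### 4.3 Node-capacitated instances

Assume now that $u_{lj}\ge\min\{u_l,u_j\}$ on every arc from a pool to an output. In this case candidate tags are not needed.

A *sunflower* is a family of sets whose pairwise intersections all equal one set, its kernel. Erdős and Rado (1960) proved that any family of more than $k!\,(s-1)^k$ distinct sets of size $k$ contains a sunflower with $s$ members.

**Proposition 4.4** *A node-capacitated standard instance has a feasible flow of profit $\Omega(\mathrm{OPT}/n^{1-1/(r+1)})$ in which at most $r$ pools serve more than one output.*

*Proof* Take an optimal flow, and let $L^+$ be the set of pools it uses. Keep the flows into the pools fixed. Vary the nonnegative flows out of $L^+$, preserving the throughput of each pool and the volume and concentrations at each output. These are $|L^+|+rn$ linear equations. Every solution is feasible, since $y_{lj}\le\min\{u_l,u_j\}\le u_{lj}$.

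An optimal vertex therefore uses at most $|L^+|+rn$ arcs out of pools. Call a pool *shared* if it uses at least two. Every pool of $L^+$ uses at least one arc, so the shared pools use at most $2rn$ arcs in total.

Suppose output $j$ receives $d_j$ streams from shared pools, and bundle all its other streams. By Observation 2.3 and Carathéodory's theorem for cones, its mixture is a sum of at most $d_j+1$ blends, each using at most $r$ shared pools. This gives at most $(2r+1)n$ blends in all.

Represent each blend by its set of shared pools, padded to size $r+1$ with elements of its own. Any $m$ of these sets contain a sunflower with $\Omega(m^{1/(r+1)})$ members. Removing such sunflowers repeatedly halves the family in $O(m^{1-1/(r+1)})$ steps. Hence the blends can be partitioned into $O(n^{1-1/(r+1)})$ sunflowers.

Take the sunflower of largest profit. Only the pools in its kernel can serve more than one output. □

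**Theorem 4.2** *For every fixed $\kappa$, there is a deterministic polynomial-time algorithm for node-capacitated standard instances with $\kappa$ specifications whose approximation ratio is $O\big(n^{1-1/(\kappa+2)}\big)$.*

*Proof* Try every core $C$ and every point $\sigma$ from Proposition 3.2, allowing only exclusive tags outside $C$. The *levels* are the numbers $v=V,V/2,V/4,\dots$, down to the first one below $Z_0/(12n)$.

For each output $j$ and level $v$, introduce nonnegative variables: a scalar $\xi_{jv}$, weights $x^{jv}$ on $\Pi_j$, and scalars $\zeta^v_{lj}$ for $l\notin C$. Maximize $\sum_{j,v}v\,\xi_{jv}$ subject to the following constraints, for all free indices:
$$\begin{aligned}
&\sum_v\xi_{jv}\le1,\qquad\sum_{j,v}\zeta^v_{lj}\le1,\qquad\sum_{j,v}G_e(x^{jv})\le u_e,\\
&w_j(x^{jv})=v\,\xi_{jv},\qquad G_e(x^{jv})\le u_e\xi_{jv},\qquad\zeta^v_{lj}\le\xi_{jv},\\
&w_j(x^{jv};l)\le v\,\zeta^v_{lj},\qquad G_e(x^{jv};(l,j))\le u_e\zeta^v_{lj}.
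\end{aligned} \tag{7}$$

*Value of (7).* Let $Z$ be the profit of the flow in Proposition 4.4. Take for $C$ the pools that serve several outputs in that flow, and take the table of their states. Proposition 3.3 gives weights $x$ of total at least $Z/6$, in which each pool outside $C$ serves at most one output.

Drop the outputs whose weight is below the lowest level, which loses at most $Z/12$. Scale the weights of each other output $j$ down to the largest level $v\le w_j(x)$. Set $\xi_{jv}=1$, and set $\zeta^v_{lj}=1$ for the pools outside $C$ that $j$ uses. So (7) has value at least $Z/24$.

*Rounding (7).* Take an optimal solution. Let each output $j$ draw level $v$ with probability $\xi_{jv}$, pairwise independently. If it draws $v$, give it the weights $x^{jv}/\xi_{jv}$, and put $\zeta_{(l,j)}=\zeta^v_{lj}/\xi_{jv}$ and $V_j=v$. An output that draws no level gets zero weights and $V_j=V$.

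Conditionally on $j$ drawing $v$, the expectation of each $G_e$ is at most $2u_e$, and that of each sum $\sum_{j'}\zeta_{(l,j')}$ is at most $2$. Delete all patterns that touch a resource with $G_e>8\omega u_e$. Also delete all patterns that use a pool whose sum exceeds $8\omega$, and reset $\zeta$ to zero at such pools. A given pattern of $j$ is deleted with conditional probability at most $(\omega+r)/(4\omega)\le1/2$.

Divide the weights and $\zeta$ by $8\omega$, and put $\zeta_t=1$ for the core tags. The result $(x',\zeta')$ satisfies (2), and each output uses at most one tag of each pool. Given that $j$ draws $v$, we have $\mathbf E\,w_j(x')\ge v/(16\omega)$. By Jensen's inequality,
$$\mathbf E\sum_jw_j(x')^r/V_j^{\,r-1}\ge(16\omega)^{-r}\sum_{j,v}v\,\xi_{jv}.$$
Applying Proposition 4.1 at the best sample point gives a feasible flow of profit $\Omega(Z)$. □

## 5 Computational complexity

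An algorithm *estimates* OPT within a factor $\phi$ if it returns a number in $[\mathrm{OPT}/\phi,\mathrm{OPT}]$. The results below rule out even this weaker task.

### 5.1 Standard instances

The randomized exponential time hypothesis states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT with $m$ clauses in time $O(2^{\delta m})$.

Consider a constraint satisfaction problem (CSP) with $k$ variables, labels $1,\dots,R$, and one constraint on each pair of variables. Put $\gamma=2^{(\log k)^{3/4}}=k^{o(1)}$. Dinur and Manurangsi (2018, Theorem 1) show that, under the exponential time hypothesis, no polynomial-time algorithm distinguishes the following cases:

- some labeling satisfies all constraints;
- every labeling satisfies less than a fraction $\gamma/k$ of the constraints, and hence at most $k\gamma$ of them.

Their proof is a subexponential-time reduction from 3-SAT. It therefore also excludes randomized algorithms under the randomized hypothesis.

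**Theorem 5.1** *Fix $\kappa\ge10$ and $\varepsilon>0$, and let $t=\lfloor\kappa/10\rfloor$. Under the randomized exponential time hypothesis, no randomized polynomial-time algorithm estimates OPT within $n^{1-1/(t+1)-\varepsilon}$ on node-capacitated standard instances with $\kappa$ specifications. In particular, the ratio $O(n^{1-10/\kappa})$ is impossible.*

*Proof* We may assume that $k$ is large, since otherwise the CSP can be solved by enumeration. Split its variables into two halves, and let $E$ be the set of constraints between the halves. Then $|E|\ge k^2/5$.

*Sampling the outputs.* As in the randomized products of Berman and Schnitger (1992), draw $n=k^{t+1}$ tuples independently and uniformly from $E^t$. Consider a product $F_1\times\dots\times F_t$ with $F_s\subseteq E$ and $|F_s|\le k\gamma$. The expected number of drawn tuples in it is at most $k(5\gamma)^t$, and there are at most $2^{2tk\gamma\log k}$ such products.

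A binomial variable reaches a value $Q$ that is at least six times its mean with probability at most $2^{-Q}$. So, with probability at least $1-2^{-10}$, every such product contains at most
$$Q=6k(5\gamma)^t+2tk\gamma\log k+10=k^{1+o(1)}$$
drawn tuples.

*The instance.* Make $t$ copies of the CSP. Output $j\in\{1,\dots,n\}$ corresponds to the $j$th tuple, whose $s$th constraint is read in copy $s$. Thus $j$ involves $2t$ variables, one from each half of each copy. Reserve a block of five specifications for each half of each copy. All concentrations not listed below are zero.

Each variable $v$ of each copy has two pools $P_v$ and $P'_v$, joined to the outputs that involve $v$. For each label $\alpha$, these pools have an input whose concentrations in the block of $v$ are, respectively,
$$(1,\alpha,\alpha^2,0,0)\qquad\text{and}\qquad(0,0,0,1,\alpha).$$
For each labeling $(\alpha_v)$ of the $2t$ variables of $j$ that satisfies its $t$ constraints, output $j$ has a direct input. Its concentrations in the block of $v$ are
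$$-\big(1,\ \alpha_v,\ \alpha_v^2,\ \alpha_v+j,\ \alpha_v(\alpha_v+j)\big).$$
Every output requires all concentrations to be zero, has capacity $1$, and pays $1$ per unit received. There are no other costs. The other nodes have capacity $n$, and each arc has the smaller capacity of its ends. The instance has polynomial size, since each output has at most $R^{2t}$ direct inputs.

*Completeness.* Given a satisfying labeling, feed $P_v$ and $P_v'$ only from the inputs of label $\alpha_v$. Output $j$ takes the matching direct input, each $P_v$, and each $P'_v$ in the proportions $1:1:(\alpha_v+j)$. All concentrations cancel, so $\mathrm{OPT}=n$.

*Soundness.* In a feasible flow, the concentrations of $P_v$ and $P'_v$ in their block have the forms $(1,a_v,c_v,0,0)$ and $(0,0,0,1,b_v)$. Suppose output $j$ receives positive flow. The first and fourth coordinates of the blocks show that its direct inflow is positive. Scale its inflows so that the direct inflow is $1$. The direct inflows then form a probability distribution on labelings $(\alpha_v)$, and the five equations in the block of $v$ give
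$$a_v=\mathbf E\,\alpha_v,\qquad c_v=\mathbf E\,\alpha_v^2,\qquad b_v(a_v+j)=c_v+ja_v. \tag{8}$$

Call $v$ *rigid* if two different served outputs involve it. Subtracting their last equations in (8) gives $b_v=a_v$, and then $c_v=a_v^2$. So at every served output involving $v$, the label $\alpha_v$ has variance zero and equals $a_v$.

Label each rigid variable by $a_v$ and the others arbitrarily. At most $tk$ served outputs involve a variable that is not rigid. Every other served output has all its $t$ constraints satisfied. In the second case of Dinur and Manurangsi, at most $k\gamma$ constraints are satisfied in each copy. Hence, with probability at least $1-2^{-10}$,
$$\mathrm{OPT}\le Q+tk=k^{1+o(1)}.$$

In the satisfiable case, an estimate within $n^{1-1/(t+1)-\varepsilon}$ is at least $k^{1+\varepsilon(t+1)}$. It thus distinguishes the two cases. The last assertion of the theorem follows from $t+1>\kappa/10$. □

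### 5.2 Generalized instances

The restriction to standard instances in §4 cannot be removed. The construction below represents the edges of a graph by crossings of paths, a device from hardness proofs for disjoint paths (cf. Guruswami et al., 2003).

**Proposition 5.1** *For every $\varepsilon>0$, it is NP-hard to estimate OPT within $n^{1-\varepsilon}$ on generalized instances with one specification and unit capacities.*

*Proof* Let $H$ be a graph on $\{1,\dots,n\}$ with stability number $\alpha(H)$, and let $\delta=n^{-2}$. For each vertex $j$, draw the line $x\mapsto jx-j^2$. Place input $j$ on it at $x=0$ and output $j$ at $x=2n$. Lines $j$ and $j'$ cross at $x=j+j'$, and no three lines meet. Place a pool at this crossing if $jj'$ is an edge of $H$.

Join consecutive nodes on line $j$ from left to right, at cost $j^2$ times the horizontal distance. Subtract $2nj^2+\delta$ from the cost of the last arc. Input $i$ has concentration $i^2$, and output $j$ requires concentration exactly $j^2$.

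A path from input $i$ to output $j$ with slope function $s(x)$ satisfies $\int_0^{2n}s(x)\,dx=2nj-j^2+i^2$. Its cost is therefore
$$\int_0^{2n}(s(x)-j)^2\,dx+2j(i^2-j^2)-\delta .$$
The integral is $0$ for line $j$ itself and at least $1$ for every other path. Sending one unit along the lines of a stable set gives $\mathrm{OPT}\ge\delta\,\alpha(H)$.

Conversely, decompose a feasible flow into paths. Each path carries the flow on its first arc times the splitting fractions at its pools. The specification at $j$ makes the terms $2j(i^2-j^2)$ cancel over the paths into $j$. So each output earns at most $\delta$. If it earns more than $\delta/n$, it receives more than $1/n$ along its own line and less than $\delta$ along all other paths.

Suppose two such outputs $j$ and $j'$ are adjacent in $H$. More than $1/n$ units reach their common pool along line $j'$. The product of the splitting fractions from that pool along line $j$ exceeds $1/n$, since capacities are $1$. So the path that switches from line $j'$ to line $j$ carries more than $\delta$, a contradiction. These outputs therefore form a stable set, and $\mathrm{OPT}\le\delta(\alpha(H)+1)$.

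The claim follows because approximating $\alpha(H)$ within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ (Zuckerman, 2007). □

## 6 Conclusions

For standard pooling with a fixed number $\kappa$ of specifications, a discretization computed from the data, combined with polynomial-size linear relaxations, improves on the factor $n$ by a polynomial factor. For node-capacitated instances, the best exponent is $1-\Theta(1/\kappa)$ under the randomized exponential time hypothesis. No such improvement exists for generalized instances unless P = NP.

Two gaps remain. With arbitrary arc capacities, our algorithm lowers the exponent by order $1/\kappa^2$, while the hardness result leaves room for order $1/\kappa$. We also have not determined the exact exponent for standard instances for any particular $\kappa$, and Theorem 5.1 gives no lower bound for $\kappa<10$.
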